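# On the Number of Interleavers With Nearly Maximum Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** For blocklength $N$ and an integer $2\le s\le\sqrt{2N}$, let $g=\sqrt{2N}-s$. We show that the $2N$-th root of the number of interleavers with spread at least $s$ lies between $(g-1)/16$ and $6(g+9)$. When $g\to\infty$ and $g=o(\sqrt N)$, we tighten these bounds until they meet. In that range a random interleaver has spread at least $s$ with probability $[(e+o(1))(1-s/\sqrt{2N})^2]^N$. For fixed $\delta>0$, the number of such interleavers is subexponential in $N$ if $g\le\frac12-\delta$, and at least exponential if $g\ge1+\delta$. For $N\ge5$ the largest spread is $\lfloor\sqrt{2N}\rfloor$ or one less, and both cases occur infinitely often.

## I. Introduction

The interleaver of a turbo code should send nearby positions far apart. The spread, introduced in [1] and given its present form in [2], measures how well it does so. For a permutation $\pi$ of $\{0,\dots,N-1\}$ it equals

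$$\min_{i\ne j}\big(|i-j|_N+|\pi(i)-\pi(j)|_N\big),\qquad |a|_N=\min(|a|,N-|a|).$$

The spread never exceeds $\sqrt{2N}$ [3]. Throughout, we write

$$\ell=\sqrt{2N},\qquad g=\ell-s,$$

where $s$ is an integer with $2\le s\le\ell$. Let $K(N,s)$ be the number of interleavers with spread at least $s$, so that $P(\text{spread}\ge s)=K(N,s)/N!$.

Mazumdar, Banerjee and Chaturvedi [4] stated the bound

$$P(\text{spread}\ge s)\ge\left[\frac{(N-2s+3)^{s-1}(N-2s+2)^{s-1}}{(N-1)(N-2)\cdots(N-2s+2)}\right]^N \tag{1}$$

for every attainable $s$. Their derivation assumes a correlation inequality that is not proved there. For the distance without wraparound and fixed $s$, Blackburn, Homberger and Winkler [5] showed that the probability tends to $e^{-(s-1)(s-2)}$. Their estimate is an asymptotic formula only for $s=O(\sqrt{\log N})$. The local lemma method for counting permutations [6] needs $s^2/N$ to be small.

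For large spread, the results known to us concern existence and construction. The value $\sqrt{2N}$ is attained at special blocklengths [1], [2], [7]. The existence problem is solved for the distance without wraparound in [8], and for a rectangular separation condition in [9].

This paper asks how many interleavers remain as $s$ approaches $\sqrt{2N}$. We determine $K(N,s)^{1/N}$ within a constant factor whenever $g\ge2$. Our main result is that

$$K(N,s)=\left[(1+o(1))\,\frac{(\sqrt{2N}-s)^2}{2}\right]^N \tag{2}$$

when $g=o(\sqrt N)$ and $g\to\infty$, however slowly. We also show that (1) is false for $s\ge0.96\sqrt{2N}$ and large $N$. Thus (2) replaces (1) near the maximum spread, and it comes with a matching upper bound.

As in [3] and [8], we view an interleaver as a packing of squares. The rows and columns used in Section II are analogues of the warp and weft threads of Blackburn and Etzion [9]. The lower bound in (2) builds on the one-dimensional gas of Tonks [10]. A classical estimate for hard squares, recalled in [11], uses that gas in one direction. We use a slanted lattice, on which it can be used in both directions independently.

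Section II treats the largest values of the spread. Section III gives bounds for every $s$. Section IV tightens them to prove (2) and compares the results with (1). Section V concludes.

## II. Interleavers With the Largest Spread

We identify $\pi$ with the periodic point set

$$\{(x,y)\in\mathbb Z^2:\ y\equiv\pi(x\bmod N)\pmod N\}.$$

Distance means $|\Delta x|+|\Delta y|$. Since $s\le N$, the spread is at least $s$ exactly when distinct points of this set are at distance at least $s$.

In the coordinates $u=x+y$, $v=x-y$, the distance is $\max(|\Delta u|,|\Delta v|)$ and areas are doubled. The condition then says that the squares $[u,u+s)\times[v,v+s)$ attached to the points are disjoint.

*Deleting* a point of an interleaver means removing its position and its value and closing up both ranges.

**Theorem 1:** Let $N\ge5$.

(a) Some interleaver has spread at least $\lceil\ell\rceil-2$, and spread $\ell$ is attained if $\ell$ is an integer. So the largest spread is $\lfloor\ell\rfloor$ or $\lfloor\ell\rfloor-1$.

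(b) For each $0<\delta<1$ there is $c>0$ such that $K(N,s)\ge e^{cN}$ whenever $g\ge1+\delta$ and $N$ is sufficiently large in terms of $\delta$.

(c) Suppose that $r=2N-s^2$ satisfies $0\le r<s$. If $r=0$, then $K(N,s)=2s\,(s/2)!$. If $r>0$, then $K(N,s)\le N(2r+1)^{r+2}$, and $K(N,s)=0$ when $s$ is even and $N$ is odd.

**Proof:**

*(a)* Put $p=\lceil\ell\rceil\ge4$, $n=\lfloor p/2\rfloor$ and $N_0=\lceil p^2/2\rceil$. We start from the standard lattices (see [1], [12]) generated by

$$\begin{aligned}
e_1&=(n,n),& e_2&=(n-1,-n-1)&&\text{if }p=2n,\\
e_1&=(n+1,n),& e_2&=(n,-n-1)&&\text{if }p=2n+1.
\end{aligned}$$

Each has index $N_0$ in $\mathbb Z^2$ and projects onto $\mathbb Z$ in both coordinates. It is therefore an interleaver of length $N_0$.

In $(u,v)$ coordinates the bases are $(p,0),(-2,p)$ and $(p,1),(-1,p)$. So the minimum distance is $p$. It is attained only by $\pm e_1$, $\pm e_2$ and, for even $p$, by $\pm(e_1+e_2)=\pm(2n-1,-1)$. If $\ell$ is an integer, then $N_0=N$ and this interleaver has spread $\ell$.

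In general $(p-1)^2<2N\le p^2$, so $k=N_0-N$ satisfies $0\le k\le p-1$. Delete the points $je_1$, $0\le j<k$. Since $k\lceil p/2\rceil\le N_0$, the deleted abscissae are cyclically at least $n$ apart, and so are the deleted ordinates.

Take two surviving points belonging to different positions. Let $t_1,t_2\ge1$ be their absolute coordinate differences before deletion, and let $T=t_1+t_2$. Deletion reduces $t_i$ by at most $\lceil(t_i-1)/n\rceil$. If $T=p$, the list of shortest vectors shows that the total reduction is at most 2. If $T\ge p+1$, the new distance is at least

$$T-\frac{T+2n-4}{n}\ \ge\ p-1-\frac{p-3}{n}\ >\ p-3.$$

The resulting interleaver has length $N$ and spread at least $p-2$.

*(b)* Here $s\le p-2$. In the interleaver just constructed, call a position *loose* if its point is at distance at least $s+1$ from all others. If $s\le p-3$, every position is loose.

If $s=p-2$, then $p-\ell\le1-\delta$, so $k\le(1-\delta)p+\frac12$. Hence some interval of $\delta N-O(\ell)$ positions lies more than $p$ away from all deleted abscissae. Compare a point in this interval with any other point. If $t_1>p$, this remains true after deletion. Otherwise only $t_2$ is reduced. For $T=p$ the reduction is at most 1. For $T\ge p+1$ the new distance is at least $T-\lceil(T-2)/n\rceil\ge p-1$. So all positions in the interval are loose.

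Split the loose interval into pairs of adjacent positions. Each point has a bounded number of points within distance $p$, because the spread is at least $p/2$. We can therefore greedily select a constant fraction of the pairs so that points in different selected pairs are at distance at least $p$.

Now exchange the two values of $\pi$ in any subset of the selected pairs. Each affected point moves by one, and the distance within a pair is unchanged. The spread remains at least $s$, and different subsets give different interleavers.

*(c)* We work in $(u,v)$ coordinates. The packing is invariant under $(N,\pm N)$, hence also under $(2N,0)$ and $(0,2N)$. It covers area $Ns^2$ of the fundamental domain $[0,2N)\times[0,N)$. So a horizontal line meets on average $s$ squares per period $2N$. No line meets more, since $2N<s(s+1)$. Thus every horizontal line meets exactly $s$ squares per period and has uncovered length $r$ per period. The same holds for vertical lines.

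Call an integer $v$ a *horizontal fault* if no square meets both lines at heights $v-1$ and $v$. Define vertical faults likewise. The squares starting at a fault $v$ leave no room for others at heights $v,\dots,v+s-1$, so the next fault is $v+s$. By periodicity, the horizontal faults, if any, form one residue class modulo $s$, and this class is invariant under adding $N$. A fault in either direction therefore forces $s\mid N$, and hence $r=0$.

Suppose there are no faults. Compare the lines at heights $v-1$ and $v$ on the stretch between two consecutive squares that meet both. If one line carries $m$ squares there, the stretch has length between $ms$ and $ms+r<(m+1)s$. So both lines carry the same number. When these squares are matched in order, their $u$-coordinates differ by at most $r$.

This assigns bijectively to each square a square resting on it. Call the resulting doubly infinite stacks *columns*. Every horizontal line meets each column once, always in the same order, so we number the columns consecutively by $i\in\mathbb Z$. Define *rows*, numbered by $j\in\mathbb Z$, in the same way with $u$ and $v$ exchanged.

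Successive squares of a row are adjacent on some horizontal line, since $r<s$. Their column numbers therefore differ by one, and the symmetric statement holds along a column. It follows that each pair $(i,j)$ labels exactly one square, with corner

$$u=is+\phi(j),\qquad v=js+\psi(i), \tag{3}$$

where $\phi$ and $\psi$ are integer sequences whose increments lie in $[-r,r]$.

Let $r>0$, so that (3) holds. If $s$ is even, then $u\equiv v\pmod2$ gives $\phi(j)\equiv\psi(i)\pmod 2$ for all $i,j$. All $u$-coordinates then have the same parity, and invariance under $(N,N)$ forces $N$ to be even.

For the count, translations by $(2N,0)$ and $(0,2N)$ respect both matchings. They therefore act on labels as translations by $(s,-a)$ and $(b,s)$, for some integers $a,b$. From (3),

$$\phi(j-a)=\phi(j)+r,\qquad \psi(i+s)=\psi(i)+as,\qquad \psi(i+b)=\psi(i)+r.$$

The last two equations give $ab=r$, so $|a|+|b|\le r+1$. Label the square of $(0,\pi(0))$ by $(0,0)$. The interleaver is then determined by $\pi(0)$, by $a$, and by $|a|$ increments of $\phi$ and $|b|$ increments of $\psi$. There are at most $N\cdot2r\cdot(2r+1)^{r+1}$ choices.

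Finally let $r=0$, so that $s=2n$ and $N=2n^2$ with $n\ge2$. A fault must exist, since otherwise (3) would hold with constant $\phi,\psi$, and that packing has faults.

If the faults are horizontal, all points satisfy $x-y\equiv v_0\pmod s$ for one of $s$ residues $v_0$. Modulo $N$ there are $n$ such diagonals, and the points on each are spaced by $(n,n)$. On the $i$-th diagonal the abscissae form a class $x_i$ modulo $n$, and the ordinates form the class $x_i-v_0$. Every choice of the $x_i$ gives a packing, and it is an interleaver exactly when they are distinct. This gives $s\cdot n!$ interleavers, and vertical faults give the same number. Faults in both directions would make $x$ constant modulo $n$, which is impossible. ∎

By (c), the value $\lfloor\sqrt{2N}\rfloor$ is not attained on a set of blocklengths of density $1/8$. Indeed, each even $s$ contributes $s/4+O(1)$ odd values of $N$. The hypothesis of (c) holds whenever $g\le\frac12-\frac1{8s}$, and then $K(N,s)\le\exp(O(\sqrt N\log N))$.

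## III. Interleavers With Lower Spread

**Theorem 2:** For all $N$ and $2\le s\le\sqrt{2N}$,

$$\frac{g-1}{16}\ \le\ K(N,s)^{1/(2N)}\ \le\ 6(g+9). \tag{4}$$

**Proof:**

For an integer $m\ge1$, divide $\{0,\dots,N-1\}$ into consecutive blocks of size $m$, the last possibly shorter. Correspondingly, divide the $(x,y)$ plane into half-open $m\times m$ cells.

*Lower bound.* We may assume $g>1$, so that $N\ge5$ and $s\le p-2$, where $p=\lceil\ell\rceil$. Take $m=\lfloor(p-2-s)/4\rfloor+1$. Then $(g-1)/4\le m\le p/4\le N/3$.

Start from the interleaver of Theorem 1(a). Permute positions within blocks and values within blocks, as in the dithering of [13]. Each point moves by at most $2(m-1)$, so the spread stays at least $p-2-4(m-1)\ge s$. No two points share a cell, so all the resulting interleavers are different.

A block of size $b$ has $b!\ge m^be^{-m}$ permutations, and there are fewer than $N/m+1$ blocks. Hence

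$$K(N,s)\ge(m^Ne^{-N-m})^2\ge(m/4)^{2N}.$$

*Upper bound.* We compare $K(N,s)$ with a volume. The volume of a set of unordered $N$-point configurations is the Lebesgue measure of the corresponding ordered tuples, divided by $N!$. We measure it in $(u,v)$ coordinates.

Suppose $\sigma=s-4m>0$. For an interleaver with spread at least $s$, the points $(i,\pi(i))$, $0\le i<N$, occupy $N$ different cells. At most $(m!)^{2N/m}$ interleavers occupy a given set of cells, because $(b!)^{1/b}$ increases with $b$.

Move each point freely within its cell. This gives a volume $(2m^2)^N$ of configurations in $[0,N+m)^2$ with all distances at least $\sigma$. Different sets of cells give disjoint sets of configurations.

Extend each configuration with period $L=N+s$ in $x$ and in $y$. All distances remain at least $\sigma$. Take representatives in the fundamental domain $0\le u<2L$, $0\le v<L$. This operation is injective and preserves volume. The half-open squares of side $\sigma$ attached to the representatives are disjoint. They lie in a fixed rectangle $\mathcal R=[0,L_1)\times[0,L_2)$ whose sides are multiples of $\sigma$, with

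$$|\mathcal R|\le(2L+2\sigma)(L+2\sigma)\le2N^2+10Ns+12s^2\le N(\ell+5)^2.$$

Define $\gamma$ by $\sigma(\sigma+2\gamma)=(\ell+5)^2$. Equivalently,

$$\gamma=G+\frac{G^2}{2\sigma},\qquad G=g+4m+5. \tag{5}$$

The uncovered area of $\mathcal R$ is at most $2N\sigma\gamma$. Let $Z$ be the volume of all packings of $N$ axis-parallel squares of side $\sigma$ in $\mathcal R$. We have shown that

$$K(N,s)^{1/N}\le\frac{(m!)^{2/m}}{2m^2}\,Z^{1/N}. \tag{6}$$

To bound $Z$, fix $w\in[0,\sigma)$ and draw the lines $v\equiv w$ and $u\equiv w\pmod\sigma$ in $\mathcal R$. Each square meets exactly one line of each family and contains exactly one grid point.

Place the horizontal lines end to end. Their total length is $|\mathcal R|/\sigma$, and the squares leave $N$ traces of length $\sigma$ on them. Let $\alpha_i\ge0$ be the length of the gap preceding the $i$-th trace. Define $\beta_i$ in the same way from the vertical lines. Then

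$$\sum_i\alpha_i\le2N\gamma,\qquad\sum_i\beta_i\le2N\gamma. \tag{7}$$

The $\alpha_i$ determine which grid points are covered and the $u$-coordinate of the square covering each. The $\beta_i$ determine the $v$-coordinates. So the map from packings to $(\alpha,\beta)$ is injective.

Once the covered grid points are fixed, this map takes successive differences of the coordinates, in fixed orders, and adds constants. It therefore preserves volume. Consequently, for every probability density $f$ on $[0,\infty)$,

$$\int_{\text{packings}}F_w\le1,\qquad\text{where }F_w=\prod_{i=1}^Nf(\alpha_i)f(\beta_i). \tag{8}$$

Choose $f(z)=e^{-z/(2\gamma)}/(2\gamma)$. Then (7) gives $F_w\ge(2e\gamma)^{-2N}$, so

$$Z\le(2e\gamma)^{2N}. \tag{9}$$

Now take $m=1$, so that $G=g+9$. If $G\le s-4$, then $\gamma\le3G/2$, and (6) and (9) give $K(N,s)^{1/(2N)}\le\sqrt2\,e\gamma\le6G$. Otherwise $2G>\ell$, and $K(N,s)\le N^N\le(2G^2)^N$. ∎

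## IV. Tightening the Bounds

The bound (9) charges the whole uncovered area to the horizontal gaps and again to the vertical gaps. We will show that the two families of short gaps must share this area. The lower bound in (4) confines each point to its own cell. We will instead let neighbouring points move together. After these two changes the bounds agree.

**Theorem 3:** There are absolute constants $h_0$ and $C$ such that, if $g>0$ and $h=\min(g,\ell/g)\ge h_0$, then

$$\left|\frac{K(N,s)^{1/N}}{g^2/2}-1\right|\le C\,\frac{\ln h}{h^{1/3}}. \tag{10}$$

In particular, if $g\to\infty$ and $g=o(\sqrt N)$, then (2) holds and

$$P(\text{spread}\ge s)=\left[(e+o(1))\left(1-\frac{s}{\sqrt{2N}}\right)^2\right]^N. \tag{11}$$

**Proof:**

Put $\varepsilon=h^{-1/3}\ln h$. We take $h$ sufficiently large, and all implied constants are absolute. We use the inequality $(m!)^{1/m}\le(m/e)(em)^{1/m}$ and three standard results.

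- *Bregman's theorem* [14]. A zero-one matrix of order $n$ with $M$ ones in each row has permanent at most $(M!)^{n/M}$.
- *Hoeffding's inequality* [15]. A sum of $n$ independent variables, each confined to an interval of length one, differs from its mean by more than $\lambda$ with probability at most $2e^{-2\lambda^2/n}$.
- *The local lemma* [16, Lemma 5.1.1]. Suppose each of $n$ events is determined by some members of a family of independent variables and shares variables with at most $\Delta$ other events. If each has probability at most $z(1-z)^\Delta$, where $0<z<1$, then none occurs with probability at least $(1-z)^n$.

*Step 1: The upper bound.* Keep the notation of Section III, with $m=\lceil\sqrt g\rceil$. By (5), $\gamma=g(1+O(h^{-1/2}))$. Put $\tau=(\sigma/\gamma)^{1/3}$ and $t=\tau\gamma$. Then $\tau\ge(h/2)^{1/3}\ge2$ and $t<\sigma$.

Fix a packing. Let $H$ be the set of uncovered points $z\in\mathcal R$ for which $z+(t,0)$ is covered or outside $\mathcal R$. Define $V$ in the same way with $z+(0,t)$. We claim that

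$$|H\cap V|\le5Nt^2. \tag{12}$$

Regard the squares and the half-planes $u\ge L_1$ and $v\ge L_2$ as obstacles. For $z\in H\cap V$, let $Q$ and $Q'$ be the obstacles containing $z+(t,0)$ and $z+(0,t)$. They are different, since a product set containing both points contains $z$.

Suppose $z+[0,t]^2$ contains no corner of a square. The left side of $Q$ meets the bottom of this box and continues above its top, so $z+(t,t)\in Q$. Similarly $z+(t,t)\in Q'$. The only obstacles that overlap are the two half-planes, so the box contains $(L_1,L_2)$. In every case, then, the box contains one of $4N+1$ specified points. This proves (12).

Let $S_w$ be the sum of those $\alpha_i$ and $\beta_i$ that are at most $t$. A horizontal gap of length at most $t$ lies in $H$, because $t<\sigma$. A vertical one lies in $V$. Averaging over $w\in[0,\sigma)$ gives

$$\mathbb E_wS_w\le\frac{|H\cup V|+|H\cap V|}{\sigma}\le2N\gamma+\frac{5N\gamma}{\tau}. \tag{13}$$

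In (8) we now choose

$$f(z)=\Big(1-\frac1\tau\Big)\frac{e^{-z/\gamma}}{\gamma}+\frac1\tau\cdot\frac{e^{-z/t}}{t}.$$

Keeping one term at a time,

$$-\ln f(z)\le\begin{cases}\ln\gamma+2/\tau+z/\gamma,&z\le t,\\ \ln\gamma+(1+2\ln\tau)\,z/t,&z>t.\end{cases}$$

By (7) and (13), every packing satisfies

$$\mathbb E_w(-\ln F_w)\le2N\ln(e\gamma)+N\,\frac{13+8\ln\tau}{\tau}.$$

Jensen's inequality gives $\mathbb E_wF_w\ge\exp(\mathbb E_w\ln F_w)$. Averaging (8) over $w$, we obtain $Z^{1/N}\le e^2\gamma^2(1+O(\varepsilon))$. Then (6) gives $K(N,s)^{1/N}\le(1+O(\varepsilon))g^2/2$.

*Step 2: A slanted lattice.* For the lower bound we first work at a slightly larger blocklength. Put $M=\lfloor h^{1/3}\rfloor$, so that $M^3\le g\le\ell/M^3$. Let $a$ be the power of two with $Mg\le a<2Mg$. Let $B$ be the least positive odd integer such that, with $A=B+a$,

$$N_1=A^2+B^2\ge N.$$

Write $q=A+B$, so that $2N_1=q^2+a^2$. Since $a\le2\ell/M^2$, we have $B>1$. Minimality gives $(q-4)^2+a^2<\ell^2\le q^2+a^2$. Also $a^2/\ell\le4g/M$. Hence

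$$\ell-4g/M\le q<\ell+4,\qquad 0\le N_1-N\le5\ell. \tag{14}$$

The integers $A$ and $B$ are coprime, so both are coprime to $N_1$. The lattice generated by $e_1=(A,B)$ and $e_2=(B,-A)$ is therefore an interleaver of length $N_1$. Modulo $N_1$, the multiples of $e_1$ run through all its points, and so do the multiples of $e_2$. In $(u,v)$ coordinates the basis is $(q,a),(-a,q)$.

Set

$$\lambda=3\sqrt{Mg\ln g},\qquad d=q-s-4\lambda-104,\qquad W=Md.$$

We have $\lambda/g\le3g^{-1/3}\sqrt{\ln g}=O(\varepsilon)$. By (14),

$$0<d\le g,\qquad d=g(1-O(\varepsilon)),\qquad W\le a. \tag{15}$$

*Step 3: Random displacements.* Let $(U_i)_{i\in\mathbb Z}$ have period $N_1$, with the terms of one period independent and uniform on $[0,W)$. Put $z_i=id+U_i$. These numbers are almost surely distinct. Let $z_i^*$ be the median of the $2M-1$ numbers $z_j$ with $|j-i|<M$, and put $\xi_i=z_i^*-id$.

The $M$ numbers with $j\ge i$ are at least $id$, and the $M$ numbers with $j\le i$ are less than $id+W$. So $\xi_i\in[0,W)$. Every $z_j$ with $j\le i-M$ is then below $z_i^*$, and every $z_j$ with $j\ge i+M$ is above it. Thus, for all large $J$, $z_i^*$ is the $(J+i+1)$-th smallest of $z_{-J},\dots,z_J$. In other words, $(z_i^*)$ is the increasing rearrangement of $(z_i)$. In particular,

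$$0\le\xi_i<W,\qquad \xi_{i+1}\ge\xi_i-d. \tag{16}$$

The $\xi_i$ have period $N_1$ and are identically distributed.

Write $z_i^*=z_{\kappa(i)}$. The map $\kappa$ commutes with translation by $N_1$, so it induces a permutation modulo $N_1$. For fixed $\kappa$, the map $U\mapsto\xi$ permutes coordinates and adds constants, and so preserves volume. For fixed $\xi$, the index $\kappa(i)$ must be one of the $M$ consecutive integers $j$ with $z_i^*\in[jd,jd+W)$. By Bregman's theorem, $\xi$ has at most $(M!)^{N_1/M}$ preimages. So one period of $\xi$ has density at most $\rho^{N_1}$, where

$$\rho=\frac{(M!)^{1/M}}{Md}\le\frac{(eM)^{1/M}}{ed}. \tag{17}$$

Let $\zeta$ be an independent copy of $\xi$. If a lattice point is congruent modulo $N_1$ to $ie_1$ and to $je_2$, displace it by $(\xi_i,\zeta_j)$ in $(u,v)$ coordinates.

Consider two distinct lattice points differing by $ie_1+je_2$, which is $(iq-ja,\ ia+jq)$ in $(u,v)$ coordinates. If $ij=0$, then (16) keeps them at distance at least $q-d$. If $ij\ne0$, one coordinate of the difference has absolute value at least $q+a$, and the displacements change it by less than $W\le a$. So all distances after displacement are at least

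$$q-d=s+4\lambda+104. \tag{18}$$

*Step 4: Rounding to an interleaver.* Reduce the displaced points modulo $N_1$, and replace their $x$- and $y$-coordinates by their ranks. Almost surely this gives an interleaver $\pi_1$ of length $N_1$. We show that, with probability not too small, ranking costs little distance.

Let $X_i$ be the displacement in $x$ of the lattice points with abscissa $i$. Then $|X_i|<W$. For an integer $x$, put

$$D_x=\sum_{i\in\mathbb Z}\big(\mathbf 1[i+X_i<x]-\mathbf 1[i<x]\big).$$

For integers $x\le x'$, the interval $[x,x')$ contains exactly $x'-x+D_{x'}-D_x$ displaced abscissae. The $X_i$ are identically distributed, so $\mathbb ED_x$ does not depend on $x$. Only terms with $|i-x|\le W$ contribute to $D_x$, and there are at most $3Mg$ of them.

These terms are independent. Indeed, two displacements use a common uniform variable only if the abscissae differ modulo $N_1$ by $jA$ or $jB$ with $|j|\le2M-2$. We have $2W<B$ and $2MA\le N_1/2$, because $W\le\ell/M^2$, $\ell/3\le B<A\le\ell$ and $M\le\ell^{1/6}$. So no nonzero difference of size at most $2W$ has this form. Hoeffding's inequality gives

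$$P(|D_x-\mathbb ED_x|>\lambda)\le2e^{-2\lambda^2/(3Mg)}=2g^{-6}.$$

The same argument applies to the ordinates. By periodicity there are $2N_1$ such events in all.

Each event involves at most $3Mg$ points. Each point shares variables with at most $8M$ points and is involved in at most $6Mg$ events. So we may take $\Delta\le144M^3g^2\le144g^3$ in the local lemma. With $z=g^{-5}$, none of the events occurs with probability at least $(1-g^{-5})^{2N_1}$.

When none occurs, every real half-open interval of length $b$ contains at least $b-2-2\lambda$ displaced abscissae, and likewise for ordinates. Ranking, extended periodically, then reduces each coordinate difference by at most $2\lambda+2$. By (18),

$$P(\pi_1\text{ has spread at least }s+100)\ge(1-g^{-5})^{2N_1}. \tag{19}$$

On the other hand, no single interleaver is likely. The unordered configurations in $[0,N_1)^2$ whose ranks give a specified interleaver have volume

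$$2^{N_1}\big(N_1^{N_1}/N_1!\big)^2\le(2e^2)^{N_1}$$

in $(u,v)$ coordinates. Since $W<q$, each displaced point identifies the lattice point from which it came. Hence the map from $(\xi,\zeta)$ to the unordered configuration is injective and preserves volume. Each interleaver therefore has probability at most $(2e^2\rho^2)^{N_1}$. Combining this with (15), (17) and (19),

$$K(N_1,s+100)\ge\left[\frac{(1-g^{-5})^2}{2e^2\rho^2}\right]^{N_1}\ge\left[(1-O(\varepsilon))\frac{g^2}{2}\right]^{N}. \tag{20}$$

*Step 5: Returning to length $N$.* Take an interleaver of length at least $N$ with spread at least $s'+2$, where $s'\le\ell$. Greedily choose points whose abscissae are cyclically more than $s'$ apart, and whose ordinates are too. Each choice rules out at most $4s'+2$ points. Since $N/(4\ell+2)>\lceil\ell/10\rceil$, we can choose any number up to $\lceil\ell/10\rceil$.

Delete the chosen points. A coordinate difference of at most $s'+1$ decreases by at most one, and a larger one remains at least $s'$. So the new spread is at least $s'$.

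By (14), at most 50 such rounds turn any interleaver counted in (20) into one of length $N$ and spread at least $s$. The original is determined by the result and the original coordinates of the at most $5\ell$ deleted points. Thus

$$K(N,s)\ge N_1^{-10\ell}\,K(N_1,s+100).$$

Finally, $N_1^{10\ell/N}=1+O(\ell^{-1}\ln\ell)=1+O(\varepsilon)$. This proves (10), and Stirling's formula gives (11). ∎

We can now compare with (1). The logarithm of its bracket is $-2(s-1)(s-2)/N+O(N^{-1/2})$. The bracket is therefore at least $e^{-4}-o(1)$, which exceeds $0.0183$ for large $N$.

On the other hand, put $\theta=0.96$ and apply (5), (6) and (9) with $s=\lceil\theta\ell\rceil$ and $m=\lceil\sqrt\ell\rceil$. For large $N$ this gives

$$P(\text{spread}\ge s)^{1/N}\le(1+o(1))\,\frac{e(1-\theta^2)^2}{\theta^2}<0.0182.$$

The probability is nonincreasing in $s$. So, for large $N$, (1) and its tightened form in [4] fail throughout $0.96\sqrt{2N}\le s\le\sqrt{2N}$. By Theorem 1(a), interleavers with spread at least $s$ exist for all these $s$, except possibly the largest.

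The upper bounds in Theorems 2 and 3 use only distances without wraparound. The lower bounds also hold for that distance, since it is at least the cyclic one. By [8, Theorem 2.25], a permutation has spread at least $s\ge3$ without wraparound exactly when it is $(s-2)$-prolific, meaning that all ways of deleting $s-2$ points give different permutations. Theorems 2 and 3 therefore also count these permutations, under the same hypotheses.

## V. Conclusion

We have bounded the number of interleavers with spread at least $s$ in terms of $g=\sqrt{2N}-s$. Its $N$-th root is of order $g^2$ for all $g\ge2$. It is asymptotic to $g^2/2$ when $g\to\infty$ and $g=o(\sqrt N)$. These bounds are intended for large spread and do not sharpen the known limits for fixed $s$.

For bounded $g$, growth changes from subexponential to exponential between $g=\frac12$ and $g=1$. We have not located the change within this interval, nor determined all blocklengths at which $\lfloor\sqrt{2N}\rfloor$ is attained.
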